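\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\DeclareMathOperator{\e}{E}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Counting knots: sharp limits on pathwise fitting for familial inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Familial inference fits a continuum of robust centres to every Bayesian bootstrap draw. It is practical because the Huber family is piecewise linear with at most $n$ knots in a sample of size $n$. This paper determines how far that economy extends to other losses and to linear models. We consider symmetric convex losses whose score is bounded, continuous, and strictly increasing until it saturates. Among these, only piecewise linear scores guarantee finitely many knots. For every such score, and for an intercept with any fixed number $p$ of covariates, we find the order of the largest number of knots over all data and weights. It is $n^{p+2}$, with exactly two exceptions: Huber loss gives $n$ when $p=0$ and $n^2$ when $p=1$. Bootstrap weights shorten the path of centres but do not make it linear. For every piecewise linear score other than Huber's, the expected number of knots on the worst sample has order $n^{3/2}$, or $n^{5/4}$ when the scale is fixed and the tuning parameter has a fixed, bounded logarithmic range.
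\end{abstract}

\section{Introduction}

A scientific claim about the centre of a distribution seldom says which centre is meant. \citet{Thompson2022} respond by testing a whole family of centres $\{\mu(\lambda):\lambda\in\Lambda\}$, namely those obtained from the loss of \citet{Huber1964} as its threshold $\lambda$ varies. Their procedure refits the family for each of many weight vectors drawn by the Bayesian bootstrap \citep{Rubin1981}. It owes its speed to a monotonicity property: as $\lambda$ decreases, an observation that has left the quadratic part of the loss never comes back. The path $\mu(\lambda)$ therefore has at most $n$ knots, whatever the data and weights.

\citet{Thompson2022} propose extending the method to other losses and to linear models, noting that the Huber path remains piecewise linear in regression. Piecewise linearity alone, however, does not limit the number of pieces, and any routine that outputs the path piece by piece must pay for each one. This paper counts the pieces for both extensions. We work with symmetric convex losses whose score is bounded, continuous, and strictly increasing until it saturates. Unless the score is piecewise linear, the count can be infinite, so the piecewise linear scores are the ones to compare.

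Our first result is the order of the worst case for every such score and every fixed number of covariates, shown in Table~\ref{tab:orders}. Counting the cells of a hyperplane arrangement gives the upper bound $O(n^{p+2})$. We construct examples that attain it in all cases but two. One exception is the Huber family of centres. The other is simple linear regression under Huber loss, where observations can return to the quadratic part many times, and yet a hidden convexity saves a factor of $n$. A second covariate removes the saving, so the order jumps from $n^2$ to $n^4$.

\begin{table}[ht!]
\centering
\begin{tabular}{lcccc}
\toprule
Score & $p=0$ & $p=1$ & $p=2$ & $p\geq3$ \\
\midrule
Huber & $n$ & $n^2$ & $n^4$ & $n^{p+2}$ \\
Other piecewise linear & $n^2$ & $n^3$ & $n^4$ & $n^{p+2}$ \\
\bottomrule
\end{tabular}
\caption{Order of the largest number of knots over all data and positive weights, with an intercept and $p$ covariates. The top left entry is the setting of \citet{Thompson2022}.}
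\label{tab:orders}
\end{table}

Our second result concerns the cost of a bootstrap draw. For families of centres, we find the order of the expected number of knots on the worst sample, uniformly in the range of $\lambda$. To illustrate, replace Huber loss by the average of two Huber losses with thresholds $\lambda$ and $2\lambda$. The new family still runs from the median to the mean. Yet its worst-case expected number of knots has order $n^{3/2}$ on $(0,\infty)$ and $n^{5/4}$ on $(1,2)$. Within our class, Huber's is thus the only loss whose family of centres has $O(n)$ knots on every sample, even on average over the bootstrap.

Continuation in the Huber threshold goes back to \citet{Clark1986}; see also \citet{Madsen1993}. \citet{Rosset2007} show that piecewise quadratic losses give piecewise linear $\ell_1$-penalized paths, and report about $O(n)$ pieces in practice. Exponentially long paths are known for support vector machines \citep{Gartner2012} and the lasso \citep{Mairal2012}, in dimension growing with $n$, while \citet{Li2018} obtain polynomial bounds for the lasso by perturbing the design. In fixed dimension, \citet{Amenta1999} give sharp orders for shadows of polytopes, and hence for parametric linear programs. Closest in spirit to our work is \citet{Bento2018}, where weights destroy a monotonicity property of the fused lasso and raise its complexity from $n$ to $n^2$. We borrow two ideas from this literature. One is to sweep repeatedly through a group of points, as in \citet{Bento2018}. The other is to let each new variable replay an existing path, as in \citet{Amenta1999} and \citet{Mairal2012}. We know of no earlier determination of the superlinear orders in Table~\ref{tab:orders}, or of the bootstrap orders.

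\section{Solution paths}

\subsection{Loss functions}

A \emph{score} is an odd, continuous, nondecreasing function $\psi$ with supremum one that is strictly increasing on $\{z:|\psi(z)|<1\}$. Its loss is
\begin{equation*}
\ell_\lambda(r):=\lambda^2\int_0^{r/\lambda}\psi(z)\,dz,\qquad\text{so that}\quad\ell_\lambda'(r)=\lambda\psi(r/\lambda).
\end{equation*}
We call $\psi$ \emph{polygonal} if it is piecewise linear with finitely many pieces. Its slope then changes at $\pm c_1,\ldots,\pm c_m$, where $0<c_1<\cdots<c_m$ are its \emph{corners}. The case $m=1$ is Huber loss up to rescaling, and there we take $c_1=1$.

Given observations $(x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$ and weights $w_i>0$, the family consists of the minimizers of
\begin{equation*}
\mathcal{L}_\lambda(\mu,\beta):=\sum_{i=1}^nw_i\ell_\lambda(y_i-\mu-x_i^\top\beta),\qquad\lambda\in\Lambda=(\lambda_-,\lambda_+).
\end{equation*}
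When $p=0$, this is a family of centres of $y_1,\ldots,y_n$. Throughout, $0\leq\lambda_-<\lambda_+\leq\infty$, and the logarithmic range $L:=\log(\lambda_+/\lambda_-)$ is at least $\log2$ and may be infinite. The residual scale is fixed at one. A positive estimate of scale would only relabel $\lambda$, which has no effect when $\Lambda=(0,\infty)$.

\subsection{Knots}

The \emph{number of knots} $K$ is the smallest number of points whose removal splits $\Lambda$ into intervals on each of which some affine function of $\lambda$ minimizes $\mathcal{L}_\lambda$. If no finite set will do, $K=\infty$. When minimizers are not unique, a lower bound on $K$ thus applies however they are selected.

Proposition~\ref{prop:polygonal} explains why only polygonal scores need be studied.

\begin{proposition}
\label{prop:polygonal}
Let $p=0$, $n\geq3$, $\Lambda=(0,\infty)$, and $w\sim\mathrm{Dirichlet}(1,\ldots,1)$. If $K<\infty$ almost surely for every sample of size $n$, then the score is polygonal.
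\end{proposition}

For polygonal scores, a standard cell count gives a general upper bound.

\begin{lemma}
\label{lemma:cells}
Let $\psi$ be polygonal with $m$ corners. For a linear model with $d\leq n$ coefficients in total, with or without an intercept, $K\leq\{2emn/(d+1)\}^{d+1}$.
\end{lemma}

Appendix~\ref{app:paths} contains both proofs.

\section{Worst-case complexity}

\subsection{Main result}

We write $f\gtrsim g$ if $f\geq g/C$ for all $n\geq C$, where $C$ depends only on $\psi$ and $p$. We write $f\asymp g$ if $f\gtrsim g$ and $g\gtrsim f$.

\begin{theorem}
\label{thm:worst}
Let $\psi$ be polygonal with $m$ corners, and fix $p\geq0$. The maximum of $K$ over all data sets of size $n$ and all positive weights satisfies
\begin{equation*}
\max K\asymp
\begin{cases}
n^{p+1}, & \text{if }m=1\text{ and }p\leq1, \\
n^{p+2}, & \text{otherwise.}
\end{cases}
\end{equation*}
If $m\geq2$ or $p\leq1$, equal weights attain this order.
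\end{theorem}

The upper bound $K\leq n$ for $m=1$ and $p=0$ is due to \citet[Lemma 1]{Thompson2022}. The rest of the theorem follows from Lemma~\ref{lemma:cells} and the next three propositions, which are proven in Appendix~\ref{app:worst}.

\subsection{Equal weights}

\begin{proposition}
\label{prop:equal}
Let $\psi$ be polygonal. There are equally weighted data sets with the following numbers of knots.
\begin{enumerate}
\item Without an intercept, $K\geq(\lfloor n/(p+1)\rfloor-3)^{p+1}$ for all $p\geq1$ and $n\geq4(p+1)$.
\item With an intercept and $m=1$, $K\gtrsim n^{p+1}$.
\item With an intercept and $m\geq2$, $K\gtrsim n^{p+2}$.
\end{enumerate}
\end{proposition}

To see why a second corner matters, take $p=0$. The residual of $y_i$ sits at the corner $c$ when
\begin{equation}
\label{eq:corner}
\sum_{j=1}^nw_j\psi\left(c+\frac{y_j-y_i}{\lambda}\right)=0.
\end{equation}
If $\psi(c)=1$, every term is nondecreasing in $\lambda$. If $\psi(c)<1$, observations above and below $y_i$ pull the sum in opposite directions. They can be arranged to make it change sign of order $n$ times, and each change sweeps the corner through every observation close to $y_i$.

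\subsection{Huber loss with one covariate}

\begin{proposition}
\label{prop:simple}
For Huber loss with an intercept and $p=1$, we have $K\leq24n^2$ for all data and positive weights.
\end{proposition}

The intercept is essential here, since two unrestricted columns allow order $n^3$ by Proposition~\ref{prop:equal}. The proof holds one observation at the corner and solves the estimating equation for the intercept. The estimating function for the slope may then have many linear pieces, but it switches between convexity and concavity only $O(n)$ times.

\subsection{Huber loss with several covariates}

\begin{proposition}
\label{prop:multiple}
For Huber loss with an intercept and $p\geq2$, there are data and positive weights with $K\gtrsim n^{p+2}$.
\end{proposition}

The construction uses the first two slopes as a two-digit counter. At each of order $n^2$ readings of the counter, the objective separates into one-dimensional problems. Observations of small weight then couple these problems in a chain, and each link multiplies the number of oscillations by a factor of order $n$.

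\section{Bayesian bootstrap}

The preceding constructions rely on precise cancellations, which random weights disturb. Theorem~\ref{thm:bootstrap} measures how much complexity survives for a family of centres.

\begin{theorem}
\label{thm:bootstrap}
Let $\psi$ be polygonal with $m\geq2$ corners, let $p=0$, and let $w\sim\mathrm{Dirichlet}(1,\ldots,1)$. Then, uniformly over $L\in[\log2,\infty]$,
\begin{equation*}
\sup_{y\in\mathbb{R}^n}\e(K)\asymp\min\left(n^{5/4}L^{1/2},\,n^{3/2}\right).
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:bootstrap}. Informally, random weights perturb the sum in \eqref{eq:corner} by about $n^{1/2}$ observations' worth, so only oscillations of that size persist. The sum has variation $O(n)$, which permits $n^{1/2}$ of them. On a short range the variation of its derivative is the binding constraint, and it permits only $n^{1/4}L^{1/2}$. Each oscillation can create of order $n$ knots.

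\section{Concluding remarks}

Within the class studied here, the linear bound of \citet{Thompson2022} survives neither a change of loss nor the addition of a covariate. Our lower bounds concern exact fitting on unfavourable data. They do not exclude short paths on typical data or short approximate paths. Nor do they exclude deciding a particular hypothesis without fitting the family: a one-sample point null, for instance, needs only the estimating function at the null value.

Two questions remain open here. For Huber loss with $p\geq2$ and equal weights, we place the order only between $n^{p+1}$ and $n^{p+2}$. We also do not determine the analogue of Theorem~\ref{thm:bootstrap} for $p\geq1$.

\begin{appendices}

\section{Solution paths}
\label{app:paths}

\subsection{Proof of Proposition~\ref{prop:polygonal}}

\begin{proof}
By tying observations, the hypothesis gives $K<\infty$ for every sample of size two or three and Lebesgue-almost every weight vector. Let $\phi$ be the inverse of $\psi$ on $[0,1)$. We show that $\psi$ is a power near zero, that the power is one, and then that $\psi$ is polygonal.

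Take $y=(0,1)$ and $\rho=w_2/w_1<1$. Put $z=\mu/\lambda$ and $z'=(1-\mu)/\lambda$. The unique minimizer is determined by
\begin{equation*}
z=g_\rho(z'):=\phi(\rho\psi(z')),\qquad z+z'=1/\lambda,
\end{equation*}
and $z'$ increases from $0$ to $\infty$ with $1/\lambda$. Where $\mu$ is affine in $\lambda$, both $z$ and $z'$ are affine in $1/\lambda$. Hence $g_\rho$ is piecewise linear with finitely many pieces for almost every $\rho$. Being bounded, it is eventually constant, so $\psi$ eventually equals one.

Choose $\eta>0$ with $\psi(\eta)<1$ such that the closed set $E$ of those $\rho\in[\eta,1-\eta]$ for which $g_\rho$ is linear on $[0,\eta]$ has positive measure. For $\rho\in E$, the ratio $\phi(\rho v)/\phi(v)$ is constant on $(0,\psi(\eta)]$. By Steinhaus's theorem, the difference set of a set of positive measure contains a neighbourhood of zero. Applied to $\log E$, it shows that every $\theta$ near one is a ratio of two elements of $E$. For such $\theta$, the ratio $\phi(\theta v)/\phi(v)$ is constant on $(0,\eta\psi(\eta)]$. Thus small increments of the continuous function $u\mapsto\log\phi(e^u)$ depend only on the step, and the function is affine on a half-line. It follows that $\psi(z)=az^\gamma$ on some interval $(0,\eta')$, with $a,\gamma>0$.

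Now take $y_1=\eta'/3$, $y_2=2\eta'/3$, and $y_3$ with $\psi(y_3+1)=-1$. The weights $(1,1,\psi(y_1)+\psi(y_2))$ give $\mu(1)=0$. For nearby weights and $\lambda$, the scaled residuals $z_1,z_2$ lie in $(0,\eta')$ and satisfy $w_1z_1^\gamma+w_2z_2^\gamma=w_3/a$. On a linear piece of the path they are affine in $1/\lambda$, and $z_2-z_1$ is not constant. Strict convexity or concavity of $z^\gamma$ rules this out unless $\gamma=1$.

Finally, choose $\rho<a\eta'$ for which $g_\rho$ has finitely many linear pieces. Then $g_\rho=\rho\psi/a$ on $[0,\infty)$, so $\psi$ is polygonal.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:cells}}

\begin{proof}
Consider the space $\mathbb{R}^{d+1}$ of $\lambda$ and the coefficients. The $2mn$ hyperplanes on which a residual equals some $\pm c_k\lambda$ cut it into at most $\sum_{k\leq d+1}\binom{2mn}{k}\leq\{2emn/(d+1)\}^{d+1}$ closed cells. On the part of a cell with $\lambda>0$, the gradient of $\mathcal{L}_\lambda$ is affine. The zeros of this affine map in the cell form a polyhedron. Its projection to the $\lambda$-axis is an interval, over which it contains the graph of an affine function. These intervals cover $(0,\infty)$, and a minimal subcover gives the bound.
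\end{proof}

\section{Worst-case complexity}
\label{app:worst}

A function has a \emph{kink} at a point if it is not affine on any neighbourhood of that point. If one coefficient is uniquely determined near $\lambda^\star$ and has a kink there, then $\lambda^\star$ must be counted in $K$. We repeatedly use that local minimizers of convex functions are global. Also, multiplying the responses and $\lambda$ by a common constant preserves $K$, so constructions may be rescaled to fit inside $\Lambda$. We write $z_+=\max(z,0)$.

\subsection{Proof of Proposition~\ref{prop:equal}}

The proof requires three lemmas. The first copies the kinks of one function into a short stretch of another path.

\begin{lemma}
\label{lemma:copy}
Let $V$ be convex and differentiable, with $N$ given kinks of $V'$, and put $V_\epsilon(\sigma)=\epsilon^2V(\sigma/\epsilon)$. Let $Q(\tau,\sigma)$ be convex in $\sigma$. Suppose that near $(\tau^\star,0)$ it is a quadratic polynomial with $\partial_\sigma Q=A\sigma+B(\tau-\tau^\star)$, where $A>0$ and $B\neq0$. Then, for small $\epsilon$, the minimizer $\sigma(\tau)$ of $Q+V_\epsilon$ is unique near $\tau^\star$ and has $N$ kinks, at which $\tau-\tau^\star$ and $\sigma$ are $O(\epsilon)$. These are also kinks of the derivative of the minimum value.
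\end{lemma}

\begin{proof}
The function $g(z)=Az+V'(z)$ is a continuous increasing bijection of $\mathbb{R}$ with the same kinks as $V'$. The first-order condition gives $\sigma(\tau)=\epsilon g^{-1}(-B(\tau-\tau^\star)/\epsilon)$. The derivative of the minimum value is $\partial_\tau Q(\tau,\sigma(\tau))$, which is $B\sigma(\tau)$ plus an affine function of $\tau$.
\end{proof}

The second lemma iterates the first, using one covariate at each step.

\begin{lemma}
\label{lemma:chain}
Let $\Phi(z)=\{s_1(z_+)^2+s_2((-z)_+)^2\}/2$ with $s_1,s_2\geq0$ and $s_1\neq s_2$. For integers $q\geq1$ and $p\geq0$, there are $q+p(q+3)$ pairs $(x_j,t_j)\in\mathbb{R}^p\times\mathbb{R}$ such that the derivative of
\begin{equation*}
V(\tau):=\min_{\beta\in\mathbb{R}^p}\sum_j\Phi(\tau+x_j^\top\beta-t_j)
\end{equation*}
has at least $q^{p+1}$ kinks. If $p\geq1$, the minimizing $\beta_p$ is unique near each of these points and has a kink there.
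\end{lemma}

\begin{proof}
A nonnegative convex piecewise quadratic function attains its minimum. The function $V$ is convex, and it is differentiable because a differentiable function touches it from above at each point. Replacing $t_j$ by $\epsilon t_j$ replaces $V$ by $V_\epsilon$.

For $p=0$, take $t_j=j$. For the inductive step, let $g$ be a continuous, compactly supported sawtooth with slopes $\pm1/8$, made of $q+1$ adjacent triangular teeth of alternating sign. Between its teeth it has $q$ zeros, each interior to a linear piece. It can be written as
\begin{equation*}
g(\tau)=\sum_{j=1}^{q+3}a_j(\tau-\tau_j)_+,\qquad|a_j|\leq\tfrac14,\qquad\sum_ja_j(\tau-\tau_j)=0\text{ for all }\tau.
\end{equation*}
Choose $\xi_j\leq1/2$ with $\xi_j(1-\xi_j)=a_j$. Scale the old $t_j$ by $\epsilon$, give the old terms a new covariate equal to one, and add the terms $\Phi(\tau+\xi_j\beta_{p+1}-(1-\xi_j)\tau_j)$. With $\sigma=\tau+\beta_{p+1}$, minimizing over the old coefficients leaves $V_\epsilon(\sigma)+Q(\tau,\sigma)$, where
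\begin{equation*}
Q(\tau,\sigma)=\sum_j\Phi\big((1-\xi_j)(\tau-\tau_j)+\xi_j\sigma\big).
\end{equation*}
Since $\Phi'(z)=s_2z+(s_1-s_2)z_+$, we have $\partial_\sigma Q(\tau,0)=(s_1-s_2)g(\tau)$. At each of the $q$ zeros $\tau^\star$, the function $Q$ is therefore locally quadratic with $B=\sum_ja_j\Phi''(\tau^\star-\tau_j)\neq0$. This forces $A=\sum_j\xi_j^2\Phi''(\tau^\star-\tau_j)>0$. Lemma~\ref{lemma:copy} supplies $q^{p+1}$ kinks near each zero.
\end{proof}

By the argument of Lemma~\ref{lemma:cells}, the minimizers in Lemma~\ref{lemma:chain} can be chosen piecewise affine in $\tau$, and hence bounded on bounded sets.

The third lemma makes the estimating function oscillate at an inner corner. It is stated in enough generality to serve for Theorem~\ref{thm:bootstrap} as well. Put $c=c_1$ and
\begin{equation*}
S(\lambda):=\sum_{j=1}^n\lambda\psi(z_j),\qquad z_j=c+y_j/\lambda.
\end{equation*}

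\begin{lemma}
\label{lemma:oscillate}
Let $m\geq2$. There are constants $C,R\geq2$, depending only on $\psi$, with the following property. Let $J,k\geq1$ and $n_0\leq n/4$ be integers, let $h>0$, and suppose $n\geq CJk\max(1,hk)$. Then there are a sample with exactly $n_0$ zeros and $Jk$ closed intervals in $[1,2R^{J-1}]$, with disjoint interiors, such that each interval satisfies the following.
\begin{enumerate}
\item $S(\lambda)/\lambda$ is at least $h$ at one end and at most $-h$ at the other.
\item In the interior, no nonzero observation has $|z_j|$ at a corner. At least one of them has $|z_j|<c_m$, and at least one has $|z_j|>c_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants depend only on $\psi$. Note that $0<\psi(c)<1$. Designate $n_+$ of the nonzero observations as positive and $n_-$ as negative, with $|n_0\psi(c)+n_+-n_-|\leq1$. Then $n_\pm\geq n/5$ for $n\geq10$.

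Regard $\lambda$ as increasing time. To \emph{release} an observation at time $\tau$ is to set it equal to $(c_m-c)\tau$ if positive, and to $-(c_m+c)\tau$ if negative. Before time $\tau$ it contributes $\pm\lambda$ to $S$, so release times can be chosen as we go. Let $\gamma>0$ be the slope of $\psi$ on $(c_{m-1},c_m)$. There is a constant $\delta\in(0,1]$ such that $c_{m-1}<|z_j|<c_m$ for $\tau<\lambda\leq(1+\delta)\tau$. During this period, the release changes the slope of $S$ by $-\gamma(c_m-c)$ or by $\gamma(c_m+c)$, respectively. Once $\lambda/\tau$ exceeds a constant, $z_j$ stays inside a piece of $\psi$ adjacent to $c$. The contribution is then $\lambda\psi(c)$ plus a constant of size $O(\tau)$.

Put $g=\max(1,hk)$ and $N=kg$. We run $J$ rounds, starting at the times $T=1,R,\ldots,R^{J-1}$, and maintain this invariant: without further releases, $S$ would be affine on $[T,\infty)$ with slope in $[-2,2]$, and $|S(T)|\leq3NT$. It holds at $T=1$. During $[T,(1+\delta)T]$, we can move the slope into any interval of length $\Gamma=\gamma(c_m+c)$ at distance $\Delta$ by $O(1+\Delta)$ releases. A round has three steps.

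First, steer $S$ to the value $2hT$, using a slope of magnitude between $10N/\delta$ and $10N/\delta+\Gamma$. The distance is at most $5NT$, so this takes time at most $\delta T/2$.

Second, move $S$ between $2hT$ and $-2hT$ a total of $k$ times, using slopes of magnitude between $8g/\delta$ and $8g/\delta+\Gamma$. Each passage takes time at most $\delta T/(2k)$. Since $\lambda\leq2T$, these $k$ intervals satisfy the first claim. The two steps use $O(N)$ releases.

Third, restore the eventual slope of $S$ to $[-2,2]$ by releases at time $(1+\delta)T$. Each release changes that slope by $\psi(c)-1<0$ or by $\psi(c)+1>0$, so $O(N)$ releases suffice.

The constants contributed by all observations released so far sum to $O(NT)$, uniformly in $R\geq2$. For a large enough constant $R$, these observations have all reached their final pieces before time $RT$, and the invariant holds there. For large enough $C$, the $O(JN)$ releases exhaust neither sign. Release the remaining observations after the last round. The second claim follows, since a slope of magnitude at least eight requires a release in the current round.
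\end{proof}

We can now prove the three parts of the proposition.

\begin{proof}
\emph{Part 1.} Put $c_0=0$ and let $\gamma$ be the slope of $\psi$ on $(c_{m-1},c_m)$. For $r\geq c_{m-1}\lambda$, the loss $\ell_\lambda(r)$ equals $\lambda r+\gamma(c_m\lambda-r)_+^2/2$ plus a function of $\lambda$. Apply Lemma~\ref{lemma:chain} with $(s_1,s_2)=(\gamma,0)$ and $q=\lfloor n/(p+1)\rfloor-3$. Use the observations $(x_j,Y+t_j)$, one observation $(-\sum_jx_j,2Y)$, and copies of $(0,0)$ to make up the sample. Set $c_m\lambda=Y+\tau$. On any bounded set of $(\tau,\beta)$, and for $Y$ large, the terms $\lambda r$ sum to a function of $\lambda$ alone. Up to such a function, the objective is that of Lemma~\ref{lemma:chain}. Its kinks lie at $\lambda=Y/c_m+O(1)$, so they can be rescaled into $\Lambda$.

\emph{Part 2.} For $p=0$, take $\lfloor n/4\rfloor$ distinct observations in $[1,1.1]$ and set the others to zero. Then $0<\mu\leq\lambda/3$, and the slope of $\mu(\lambda)$ is the ratio of the numbers of observations outside and inside the quadratic part. It changes $\lfloor n/4\rfloor$ times in $[0.75,1.1]$.

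For $p\geq1$, take the data of part 1 with size $\lfloor n/2\rfloor$. Add the reflection $(-x_j,-y_j)$ of each observation, and add $(0,0)$ if $n$ is odd. The objective is convex and even in $\mu$. If $(\mu,\beta)$ minimizes it, then so does $(0,\beta)$, and $\beta$ solves the problem without an intercept. Hence $K\gtrsim n^{p+1}$.

\emph{Part 3.} Apply Lemma~\ref{lemma:chain} with $(s_1,s_2)=(\psi'(c-),\psi'(c+))$ and the largest $q$ for which $n_0:=q+p(q+3)\leq n/4$. For small $z$,
\begin{equation}
\label{eq:inner}
\ell_\lambda(c\lambda-z)=\ell_\lambda(c\lambda)-\lambda\psi(c)z+\Phi(z).
\end{equation}
Take the sample of Lemma~\ref{lemma:oscillate} with $J=1$, $k=\lfloor n/C\rfloor$, and $h=1/k$. On each of its $k$ intervals, $S$ is affine and has a zero $\lambda^\star$ of nonzero slope. Replace the zeros of the sample by $(x_j,\epsilon t_j)$. Pick one observation released after the round, of sign $\varsigma$, and give it the covariate $-\varsigma\psi(c)\sum_jx_j$. Give all others the covariate zero.

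Put $\sigma=\mu+c\lambda$. Near $(\lambda,\sigma,\beta)=(\lambda^\star,0,0)$, the picked observation cancels the terms linear in $\beta$ that arise from \eqref{eq:inner}. Up to a function of $\lambda$, the objective is then
\begin{equation*}
Q(\lambda,\sigma)+\sum_j\Phi(\sigma+x_j^\top\beta-\epsilon t_j),\qquad\partial_\sigma Q=A\sigma-S(\lambda).
\end{equation*}
Here $Q$ is a quadratic polynomial and $A>0$, by the second claim of Lemma~\ref{lemma:oscillate}. When $\sigma=O(\epsilon)$, the sum attains its minimum $V_\epsilon(\sigma)$ at some $\beta=O(\epsilon)$, so the local form is valid there. Lemma~\ref{lemma:copy} gives $q^{p+1}$ kinks of $\mu(\lambda)$ near each $\lambda^\star$. Hence $K\geq kq^{p+1}\gtrsim n^{p+2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:simple}}

\begin{proof}
We first assume $n\geq2$, distinct $x_j$, and generic weights, meaning weights outside finitely many hyperplanes specified as they arise. For each $k$, define the convex function
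\begin{equation*}
\theta_k(\beta):=\sum_jw_j|y_j-y_k-\beta(x_j-x_k)|.
\end{equation*}
Generically, no sum $\sum_j\pm w_j$ or $\sum_j\pm w_j(x_j-x_k)$ vanishes. Also, $\theta_i$ and $\theta_k$ have no slope in common for $i\neq k$, because $w_i$ enters the slopes of $\theta_k$ and not those of $\theta_i$.

The minimizer is then unique, and hence continuous in $\lambda$. Indeed, along a segment of minimizers every term of the objective is affine. All residuals but at most one vary along the segment, so they must lie in the linear part of the loss. The estimating equations would then give $\sum_j\pm w_j(x_j-x_k)=0$ for some $k$.

Fix $i$. We show that the set of $\lambda$ at which its residual equals $\lambda$ is a union of at most $6n-4$ intervals, counting points as intervals. Translate so that $(x_i,y_i)=(0,0)$, and put $e_j=y_j-\beta x_j$ and $h=2\lambda$. The residuals in question are $e_j+\lambda$. Since $2\ell_\lambda'(r)=|r+\lambda|-|r-\lambda|$, the estimating equations become
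\begin{equation}
\label{eq:estimating}
\sum_jw_j|e_j+h|=\theta_i(\beta),\qquad D:=\sum_jw_jx_j(|e_j+h|-|e_j|)=0.
\end{equation}

The values $y_j/x_j$, $j\neq i$, cut the $\beta$-axis into at most $n$ open sectors. In each sector the signs of the $e_j$ are constant and $\theta_i$ is affine. The left side of the first equation is convex in $h$, has no flat piece, and equals $\theta_i(\beta)$ at $h=0$. It therefore has a root $h>0$ exactly when its right derivative at zero is negative, a condition that is constant on each sector. The root $h(\beta)$ is unique, and both one-sided derivatives in $h$ are positive there. So $h(\beta)$, and with it $D(\beta)$, is continuous and piecewise linear on each sector where it exists.

Within a sector, write $s_j=\sign(e_j+h)$ and $A_r=\sum_jw_js_jx_j^r$ for $r=0,1,2$. Then $A_0>0$, and differentiating \eqref{eq:estimating} gives
\begin{equation*}
A_0h'-A_1=\theta_i',\qquad D'=A_1h'-A_2+\text{constant}.
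\end{equation*}
These slopes can change only at an \emph{event}, where $e_k+h=0$ for some $k\neq i$. At an event, $\theta_k(\beta)=\theta_i(\beta)$. Generically only one $k$ is involved. This is because two such lines meet at a fixed point $(\beta,h)$, where the first equation of \eqref{eq:estimating} is a linear condition on the weights in which $w_i$ has coefficient $h>0$.

At the event, $\theta_k'=x_kA_0-A_1$, which does not depend on $s_k$. On either side of it,
\begin{equation}
\label{eq:transversal}
(e_k+h)'=h'-x_k=\frac{\theta_i'-\theta_k'}{A_0}\neq0.
\end{equation}
Substituting for $h'$ and $A_1$ gives
\begin{equation*}
D'=-\frac{\theta_k'(\theta_i'-\theta_k')}{A_0}+x_k(\theta_i'-2\theta_k')+(x_k^2A_0-A_2)+\text{constant}.
\end{equation*}
Only the first term depends on $s_k$. By \eqref{eq:transversal}, as $\beta$ increases through the event, $s_k$ and $A_0$ jump in the direction of the sign of $\theta_i'-\theta_k'$. Thus $(\theta_i'-\theta_k')/A_0$ decreases in either case, and \emph{the jump of $D'$ has the sign of $\theta_k'$}.

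Call the event exceptional if $\theta_i'$ and $\theta_k'$ have opposite signs. It then lies between the minimizers of $\theta_i$ and $\theta_k$, where $\theta_i-\theta_k$ is strictly monotone. Since this difference vanishes at events, each $k$ has at most one exceptional event. Cut the axis at the ends of the sectors and at the exceptional events, at most $2n-2$ points in all. On each remaining interval where $D$ is defined, all jumps of $D'$ have the sign of $\theta_i'$. So $D$ is convex or concave there, and its zeros form at most two intervals. Each cut point gives at most one further $\lambda$. As $\lambda=h(\beta)/2$, the total is at most $2(2n-1)+(2n-2)=6n-4$ intervals.

By symmetry, the same bound holds for the residual $-\lambda$. Over all $i$ and both signs there are at most $24n^2-16n$ endpoints. Between consecutive endpoints, every observation stays in one part of the loss, so the path is affine.

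It remains to remove the genericity assumptions. If all $x_j$ are equal, the problem is that of a centre and $K\leq n$. Otherwise, approximate the data and weights by generic ones. On a compact interval of $\lambda$, their minimizers are uniformly bounded. Along a subsequence, the knots converge, as do the minimizers at the knots and at the two ends. The limiting segments minimize the limiting objective, so the bound holds on every compact interval. By Lemma~\ref{lemma:cells}, one affine piece suffices on each side of a large enough compact interval. This costs two more knots.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:multiple}}

We work with a simplified objective in the variables $(\tau,\mu,\beta)$, to be minimized over $(\mu,\beta)$. A \emph{row} is an affine function $\alpha(\tau\pm\mu)+x^\top\beta+t$ with $\alpha\geq0$. A \emph{model objective} is a finite sum of terms $R^2$ and $(R_+)^2$, where each $R$ is a row. We write $E\equiv E'$ if $E-E'$ depends only on $\tau$. Lemma~\ref{lemma:realize} turns model objectives into data.

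\begin{lemma}
\label{lemma:realize}
Let $E$ be a model objective with $N$ terms. Given a compact set of $(\tau,\mu,\beta)$ and a tolerance, for all large $Y$ there are $N+2$ weighted observations whose Huber objective $\mathcal{L}_{Y+\tau}$ equals $E$ on that set, up to the tolerance and a function of $\tau$.
\end{lemma}

\begin{proof}
After a small perturbation, each row is $R=\alpha\{\tau+\varsigma(\mu+x^\top\beta)+t\}$ with $\alpha>0$ and $\varsigma=\pm1$. Take $\nu=1$ for a term $(R_+)^2$, and $\nu<1$ close to one for a term $R^2$. Use the observation $(x,\varsigma(\nu Y-t))$ with weight $2\alpha^2$. At $\lambda=Y+\tau$, its residual is $\varsigma(\nu\lambda-\tilde R)$, where $\tilde R=\nu\tau+\varsigma(\mu+x^\top\beta)+t$. For large $Y$, and up to a function of $\tau$, its loss is $-\nu\lambda\varsigma(\mu+x^\top\beta)$ plus $(\tilde R_+)^2/2$ or $\tilde R^2/2$, respectively. Also, $\alpha\tilde R$ is as close to $R$ as we wish.

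The unwanted linear terms sum to $\lambda(f_0\mu+f^\top\beta)$ for some $f_0$ and $f$. They are cancelled by the observations $(f/w,2Y)$ and $(0,-2Y)$, with positive weights $w$ and $w'$ satisfying $w-w'=f_0$.
\end{proof}

Now put
\begin{equation*}
\sigma=\tau+\mu,\qquad\pi=\tau-\mu-\beta_1,\qquad\text{so that}\quad2\tau=\sigma+\pi+\beta_1.
\end{equation*}
In the coordinates $(\sigma,\pi,\beta)$, the rows are the functions $\alpha\sigma+f(\beta)$ and $\alpha\pi+f(\beta)$, with $\alpha\geq0$ and $f$ affine.

Fix $q\geq2$ and small parameters $\eta,s,s'>0$. For $l,j\in\{1,\ldots,q\}$, let
\begin{gather*}
\tau_{lj}=l+\frac{j}{2q},\qquad\kappa_l=1+l\eta,\qquad\zeta_l=\beta_2+\sigma-\kappa_l\pi,\\
M_{lj}=\sigma^2+\pi^2+\{\zeta_l-s(\tau-l)\}^2+\sum_{k=3}^p\beta_k^2-2s'(\tau-\tau_{lj})(\beta_2-\beta_1).
\end{gather*}
Since $\beta_2-\beta_1=\zeta_l+(1+\kappa_l)\pi-2\tau$, this polynomial separates in the coordinates $(\tau,\zeta_l,\pi,\sigma,\beta_3,\ldots,\beta_p)$:
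\begin{equation}
\label{eq:separate}
\begin{split}
M_{lj}\equiv{}&\{\zeta_l-s(\tau-l)-s'(\tau-\tau_{lj})\}^2\\
&+\{\pi-(1+\kappa_l)s'(\tau-\tau_{lj})\}^2+\sigma^2+\sum_{k=3}^p\beta_k^2.
\end{split}
\end{equation}
Let $P_{lj}$ be the point of its minimizing path at $\tau=\tau_{lj}$. There, $\sigma=\pi=0$, $\beta_1=2l+j/q$, $\beta_2=sj/(2q)$, and the other slopes vanish. The next lemma produces all $q^2$ of these local objectives from $O(q)$ terms.

\begin{lemma}
\label{lemma:counter}
For suitable $\eta,s,s'>0$, there is a strongly convex model objective $E$ with at most $C_pq$ terms such that $E\equiv M_{lj}$ on an open neighbourhood $U_{lj}$ of each $P_{lj}$. The constant $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $t(\beta)$ be affine and nonzero at every $P_{lj}$. A \emph{switch} for a polynomial $Q$ is a model objective that equals some polynomial $Q_0$ near the points with $t<0$, and $Q_0+Q$ near those with $t>0$. We call $Q_0$ its offset, and write $\|\cdot\|$ for a norm on coefficients. Two kinds of switch are available.

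(a) Let $Q$ be a quadratic polynomial in $\beta$. The squares of the affine functions in any neighbourhood of $t$ span the quadratic polynomials. Fix a basis of such squares $f_r^2$, where each $f_r$ has the sign of $t$ at all the points. If $Q=\sum_ra_rf_r^2$, then $\sum_r|a_r|(\sign(a_r)f_r)_+^2$ is a switch with offset $O(\|Q\|)$.

(b) Let $Q=2\sigma f(\beta)+a\sigma^2$, where $f$ is affine and has the sign of $t$ at all the points. Choose $\alpha_1,\alpha_2>0$ with $\alpha_1-\alpha_2=a$ and $\alpha_1+\alpha_2=|a|+\|f\|$. As $\sigma=0$ at the points,
\begin{equation*}
\frac{(\alpha_1\sigma+f)_+^2+(\alpha_2\sigma-f)_+^2}{\alpha_1+\alpha_2}
\end{equation*}
is a switch with offset $O(\|Q\|)$. The same holds with $\pi$ in place of $\sigma$. No offset of either kind contains the monomial $\sigma\pi$.

Consider first the increment $M_{l+1,j}-M_{lj}$, which does not depend on $j$. The function $t_l=\beta_1-2l-3/2$ is at most $-1/2$ at $P_{l'j}$ for $l'\leq l$, and at least $1/2$ for $l'>l$. Remove the $\sigma\pi$ term of the increment by adding a multiple of $(\sigma+\pi+t_l)^2$, which depends only on $\tau$. When $s=s'=0$, the multiple is $\eta$ and the result is
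\begin{equation*}
\{2\eta\sigma t_l+\eta\sigma^2\}+\{2\eta\pi(t_l-\beta_2)+(\eta+\kappa_{l+1}^2-\kappa_l^2)\pi^2\}+\eta t_l^2.
\end{equation*}
In general the coefficients differ from these by $O(s+s')$, and $\beta_2=O(s)$ at the points. Here and below, implied constants may depend on $q$. If $s$ and $s'$ are small enough relative to $\eta$, the increment is realized by two switches of kind (b) and one of kind (a). Their offsets are $O(\eta)$, since the basis in (a) can be chosen independently of the small parameters.

The other increment is $M_{l,j+1}-M_{lj}=(s'/q)(\beta_2-\beta_1)$, which does not depend on $l$. Use a switch of kind (a) with $t=\beta_2-s(j+1/2)/(2q)$. Its offset is $O(\eta)$ once $s'$ is small enough relative to $s$.

Let $Q_0$ be the sum of all offsets. Near $P_{lj}$, the sum of all switches is $\equiv Q_0+M_{lj}-M_{11}$. It remains to express $M_{11}-Q_0$ through squares of rows. Remove its $\sigma\pi$ term by adding a multiple of $(\sigma+\pi+\beta_1)^2$. As $\eta\to0$, with $s$ and $s'$ chosen as above, the result tends to the positive definite form
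\begin{equation*}
\sigma^2+\pi^2+(\beta_2+\sigma-\pi)^2+(\beta_1+\sigma+\pi)^2+\sum_{k=3}^p\beta_k^2.
\end{equation*}
For small $\eta$ it therefore has a positive definite quadratic part and no $\sigma\pi$ term. Completing the square in $\sigma$, then in $\pi$, and then in the slopes writes it as a constant plus $p+2$ squares of rows. These squares also make $E$ strongly convex.
\end{proof}

We can now complete the construction.

\begin{proof}[Proof of Proposition~\ref{prop:multiple}]
Start from the objective of Lemma~\ref{lemma:counter}. All objectives below are strongly convex, so their minimizing paths are unique and continuous. They have finitely many linear pieces, as in Lemma~\ref{lemma:cells}. Put $\omega_1=\pi$, $\omega_2=\sigma$, and $\omega_k=\beta_k$ for $3\leq k\leq p$.

\emph{Multiplying sign changes.} We claim the following for $k=1,\ldots,p$. After adding $(k-1)(q+1)$ terms that involve only $\tau,\omega_1,\ldots,\omega_k$, there are $q^{k+1}$ compact intervals of $\tau$ with disjoint interiors. On each, the path stays inside one $U_{lj}$, and $\omega_k$ has strictly opposite signs at the two ends. For $k=1$, this follows from \eqref{eq:separate}.

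Suppose it holds for some $k<p$. Choose $u_1<\cdots<u_{q+1}$ so close to zero that $\omega_k$ takes these values in every interval, and select times in monotone order at which it does so. Choose $g(u)=\sum_{r=1}^{q+1}a_r(u-t_r)_+$ with strictly alternating signs at $u_1,\ldots,u_{q+1}$. This is possible by interlacing the $t_r$ with the $u_r$ and choosing the $a_r$ in turn. Define the rows
\begin{equation*}
R^\pm=
\begin{cases}
\pi\mp\epsilon\beta_1=\omega_1\pm\epsilon\omega_2\pm\epsilon(\omega_1-2\tau), & \text{if }k=1, \\
\omega_k\pm\epsilon\omega_{k+1}, & \text{if }k\geq2.
\end{cases}
\end{equation*}
Let $R_r$ be the one whose sign matches $a_r$, and add $\delta\sum_r|a_r|(R_r-t_r)_+^2$ to the objective. As $\delta\to0$, the new path converges uniformly to the old one on our intervals, so it stays in the same neighbourhoods. By \eqref{eq:separate}, stationarity in $\omega_{k+1}$ gives
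\begin{equation*}
\omega_{k+1}=-\delta\epsilon\sum_ra_r(R_r-t_r)_+=-\delta\epsilon\{g(\omega_k)+O(\epsilon)\}.
\end{equation*}
For small $\epsilon$ and then small $\delta$, the signs of $\omega_{k+1}$ alternate at the selected times. Each old interval thus contains $q$ new ones, proving the claim.

\emph{Turning sign changes into kinks.} Choose a level $t$ strictly between the end values of $\omega_p$ on all $q^{p+1}$ intervals, and different from its values at the kinks of the path. Each interval contains a time at which $\omega_p$ crosses $t$ with nonzero slope, inside a linear piece. Add the term $(\omega_p-t)_+^2$. Where the old minimizer had $\omega_p\leq t$, it is unchanged. Elsewhere it changes, because the new term has nonzero gradient there. It still has $\omega_p>t$, since otherwise it would minimize the old objective. The new path therefore has a kink at each of the crossing times.

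Repeat with a slightly higher level. The earlier kinks lie below that level and are unaffected. After $q$ repetitions, we have a model objective with at least $q^{p+2}$ kinks and at most $C_p'q$ terms.

\emph{Passing to data.} Around these kinks choose disjoint intervals, and in each choose three times at which the minimizers lie on no affine path. Apply Lemma~\ref{lemma:realize} on a compact set containing neighbourhoods of all these minimizers. By convexity, if the tolerance is small, every minimizer of the Huber objective at the chosen times is close to the model's minimizer. No affine function is then a minimizer at all three times of a triple, so $K\geq q^{p+2}$ after rescaling into $\Lambda$. Take $q\asymp n$, and split observations into copies of smaller weight to reach size exactly $n$.
\end{proof}

\section{Bayesian bootstrap}
\label{app:bootstrap}

\subsection{Proof of Theorem~\ref{thm:bootstrap}}

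\begin{proof}
Normalizing the weights does not alter the path, so we take $w_1,\ldots,w_n$ to be independent standard exponentials. Implied constants depend only on $\psi$.

\subsubsection*{Lower bound}

Apply Lemma~\ref{lemma:oscillate} with $n_0=\lfloor n/4\rfloor$, $h=3n^{1/2}$, and
\begin{equation*}
J=\min\left(1+\left\lfloor\frac{L-\log2}{\log R}\right\rfloor,\left\lfloor\frac{n^{1/2}}{3C}\right\rfloor\right),\qquad k=\left\lfloor\left(\frac{n^{1/2}}{3CJ}\right)^{1/2}\right\rfloor.
\end{equation*}
Its hypothesis holds for large $n$, and $(1,2R^{J-1})$ can be rescaled into $\Lambda$. Moreover, $Jk\asymp n^{1/4}\min(L,n^{1/2})^{1/2}$.

Let $S_w(\lambda)=\sum_jw_j\lambda\psi(c+y_j/\lambda)$. Then $S_w(\lambda)/\lambda$ has mean $S(\lambda)/\lambda$ and variance at most $n$. By Chebyshev's inequality, $S_w$ has opposite signs at the ends of any one of the $Jk$ intervals with probability at least $7/9$. It is affine on that interval, so it then has an interior zero $\lambda^\star$ of nonzero slope.

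Replace the zeros of the sample by $\epsilon,2\epsilon,\ldots,n_0\epsilon$, and put $\sigma=\mu+c\lambda$. By \eqref{eq:inner}, near $(\lambda^\star,0)$ the objective is $Q(\lambda,\sigma)+V_\epsilon(\sigma)$ up to a function of $\lambda$. Here $V(\sigma)=\sum_{j\leq n_0}w_j\Phi(\sigma-j)$, and $\partial_\sigma Q=A\sigma-S_w(\lambda)$ with $A>0$. For fixed weights and small $\epsilon$, Lemma~\ref{lemma:copy} gives $n_0$ knots near each such zero. Fatou's lemma yields
\begin{equation*}
\liminf_{\epsilon\to0}\e(K)\geq\tfrac79n_0Jk\gtrsim\min(n^{5/4}L^{1/2},n^{3/2}).
\end{equation*}

\subsubsection*{Upper bound}

Almost surely no sum $\sum_j\pm w_j$ vanishes, so the centre is unique for every $\lambda$. Knots can then occur only when a residual is at some $\pm c_k\lambda$. By reflection, it suffices to bound the expected number of solutions of \eqref{eq:corner} for one observation $i$ and an arbitrary corner $c$, and to multiply by $2mn$.

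Let $s=-\log\lambda$, which ranges over an interval of length $L$. Put
\begin{equation*}
z_j(s)=c+(y_j-y_i)e^s,\qquad v_j(s)=\psi(z_j(s)),\qquad F(s)=\sum_jw_jv_j(s).
\end{equation*}
The function $F$ is piecewise affine in $e^s$, with at most $2mn$ deterministic breakpoints. Since $v_i=\psi(c)>0$, almost surely it vanishes neither at a breakpoint nor on a whole piece. Its zeros therefore have $F'\neq0$ and alternate between upcrossings and downcrossings. It suffices to bound the number $U\leq2mn+1$ of upcrossings.

We use the Kac--Rice method. Write $F=w_i\psi(c)+G$, and let $f$ be the density of $w_i\psi(c)$. Condition on the other weights and change variables on each monotone piece of $G$. For a measurable set $I$ and $0<\theta\leq\infty$, this gives
\begin{equation}
\label{eq:rice}
\e\#\{s\in I:F(s)=0,\ 0<F'(s)\leq\theta\}=\int_I\e\left[G'1(0<G'\leq\theta)f(-G)\right]ds.
\end{equation}
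Now $\e f(-G(s))$ is the density of $F(s)$ at zero. For $j\neq i$, $\e[w_jf(-G(s))]$ is the same density with $w_j$ replaced by a $\mathrm{Gamma}(2,1)$ variable. Both densities are log-concave, with variance at least $\|v(s)\|_2^2$. A log-concave density on $\mathbb{R}$ with unit variance is bounded by one \citep[Lemma 5.5]{Lovasz2007}. Hence
\begin{equation}
\label{eq:density}
\e f(-G(s))\leq\frac{1}{\|v(s)\|_2},\qquad\e[w_jf(-G(s))]\leq\frac{1}{\|v(s)\|_2}.
\end{equation}

For the first bound, let $N$ be the number of indices with $y_j>y_i$. Only these $v_j$ can increase, so $U=0$ if $N=0$. Each of them is nondecreasing with values in $[\psi(c),1]$, so $\|v\|_2\geq\psi(c)N^{1/2}$. By \eqref{eq:rice} with $\theta=\infty$ and \eqref{eq:density},
\begin{equation*}
\e(U)\leq\sum_{j:y_j>y_i}\int\frac{v_j'(s)}{\|v(s)\|_2}\,ds\leq\frac{1-\psi(c)}{\psi(c)}\,n^{1/2}.
\end{equation*}
Thus $\e(K)=O(n^{3/2})$.

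For the second bound, let $L<\infty$. We have $F'=\sum_jw_j\psi'(z_j)(z_j-c)$. A term with $|z_j|\leq c_1/2$ is at most $-w_j\psi'(0)c_1/2$, and every term is $O(w_j)$. Let $I$ be the deterministic set of $s$ at which at least $\eta n$ indices have $|z_j|>c_1/2$. With probability $1-O(1/n)$, we have $\sum_jw_j\geq n/2$ and $\sum_jw_j^2\leq3n$. On this event, any $\eta n$ weights sum to at most $(3\eta)^{1/2}n$. For a small constant $\eta$, it follows that $F'<0$ outside $I$. Upcrossings outside $I$ therefore contribute $O(1)$ to $\e(U)$.

On $I$ we have $\|v\|_2\geq\psi(c_1/2)(\eta n)^{1/2}$. By \eqref{eq:rice} and \eqref{eq:density}, the expected number of upcrossings in $I$ with $F'\leq\theta$ is $O(\theta Ln^{-1/2})$.

Between two upcrossings with $F'>\theta$, the derivative becomes negative. The number of these is therefore at most one plus the total variation of $F'$ divided by $\theta$. Each $z_j$ is monotone and $z\mapsto\psi'(z)(z-c)$ has bounded variation, so that total variation is $O(\sum_jw_j)$. Altogether,
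\begin{equation*}
\e(U)=O\left(1+\frac{\theta L}{n^{1/2}}+\frac{n}{\theta}\right).
\end{equation*}
Taking $\theta=n^{3/4}L^{-1/2}$ gives $\e(U)=O(n^{1/4}L^{1/2})$, and hence $\e(K)=O(n^{5/4}L^{1/2})$.
\end{proof}

\end{appendices}

\end{document}
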